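# Pricing Bridges When Every Client Must Cross

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the all-service river tariff pricing problem, an operator sets tariffs on $m$ bridges to maximize the revenue from $n$ clients, none of whom may be rejected. For non-negative valuations, Bouhtou et al. gave an $n$-approximation and showed that the factors $n^{1/2-\varepsilon}$ and $m^{1-\varepsilon}$ are NP-hard. We determine how far these bounds can be improved. For every fixed $\varepsilon>0$, polynomial time suffices for the ratio $\varepsilon n/\log n$ when $n$ is large, and for the ratio $2^{\varepsilon m}$ when $m$ is large. Neither $o(n/\log n)$ nor $2^{o(m)}$ can be achieved in polynomial time, assuming a randomized, non-uniform version of FPT $\ne$ W[1] that follows from the randomized Exponential Time Hypothesis. Assuming only P $\ne$ NP, we exclude the ratio $n^{1-\varepsilon}$ and every ratio polynomial in $m$. All lower bounds hold for unit demands and valuations 0 and 1.

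## 1. INTRODUCTION

An operator owns some of the bridges across a river and announces a tariff for each. Every client then takes her cheapest route, which may use a competitor's bridge. Bouhtou, Grigoriev, van Hoesel, van der Kraaij, Spieksma, and Uetz [2] showed that one common tariff earns at least the optimal revenue divided by a logarithm of the total demand. They also introduced a regulated variant, in which the operator has to retain every client, and proved that it is much harder.

Their bounds for this variant leave two gaps. In terms of the number of clients, the upper bound is about the square of the lower bound. In terms of the number of bridges, they give no upper bound. This paper closes both gaps under a standard complexity assumption.

### 1.1. Model

There is a set $T$ of $m$ *tariff arcs*, and there are $n$ *clients*. Client $k$ has a positive integral demand $d_k$ and an alternative route of per unit cost $u_k$. She is connected to a non-empty set $T_k\subseteq T$ of tariff arcs, and reaching $a\in T_k$ costs her $c_{ka}$. Her *valuation* for $a\in T_k$ is $v_{ka}=u_k-c_{ka}$. Following [2], valuations are non-negative integers; with negative valuations the optimum could be negative. As in the reductions of [2], a client need not be connected to every arc.

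Under tariffs $\tau=(\tau_a)_{a\in T}$, the *surplus* of client $k$ is
$$\sigma_k(\tau)=\max_{a\in T_k}\,(v_{ka}-\tau_a).$$
If $\sigma_k(\tau)<0$, she is *rejected* and her payment $p_k(\tau)$ is zero. Otherwise she is *served*: she uses an arc attaining the maximum, with ties broken in favor of the operator, and $p_k(\tau)$ is the tariff of that arc. The revenue is $\Pi(\tau)=\sum_k d_kp_k(\tau)$.

Tariffs are *feasible* if all clients are served. The *all-service river tariff pricing problem* (all-service RTP) asks for feasible tariffs of maximum revenue $\Pi^*$. An $\alpha$-approximation returns feasible tariffs of revenue at least $\Pi^*/\alpha$.

The zero vector is feasible, and lowering tariffs preserves feasibility. Moreover, some optimal solution is non-negative and integral. Indeed, raising negative tariffs to zero rejects nobody and lowers no payment. Rounding all tariffs up then preserves the inequalities $\tau_b\le v_{kb}$ and $\tau_b-\tau_a\le v_{kb}-v_{ka}$, which express that $b$ is a best choice for client $k$.

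We write $L$ for the input length, $v_{\max}$ for the largest valuation, $\omega(G)$ for the clique number of a graph $G$, and $[q]=\{1,\dots,q\}$. The symbol $\log$ refers to base 2.

### 1.2. Applications

The constraint models a universal service obligation. Some connections must be cheap enough for clients with small budgets, but they are then also available to clients who would have paid more.

Our lower bounds use this conflict in its simplest form. An instance is *binary* if all demands are 1, all costs $c_{ka}$ are 0, and each client is either *poor* ($u_k=0$) or *rich* ($u_k=1$). In such an instance the operator only has to decide which connections to offer for free.

### 1.3. Related Work

The closest work is [2], which contains the $n$-approximation and the lower bounds $n^{1/2-\varepsilon}$ and $m^{1-\varepsilon}$. We know of no later improvement for the all-service problem. Without the service constraint, the problem is unit-demand envy-free pricing with unlimited supply [8]. It has a logarithmic approximation, and superconstant lower bounds are due to Briest [3] and Chalermsook et al. [4].

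Our main reduction starts from Lin's theorem on the parameterized inapproximability of CLIQUE [12] and passes through a covering problem. For parameterized SET COVER, Guruswami and Ren [9] and Lin and Zheng [13] proved gaps of order $\log n/\log\log n$, up to factors depending on the parameter. In our reduction, the $\log\log n$ loss would turn into a power of $\log n$ whose exponent grows with the parameter. We therefore construct the covering instances directly. In the spirit of [9], each element to be covered represents a family of local configurations that contains no global solution.

Several other ingredients are known. Lin [11] used random graphs near a subgraph threshold to create parameterized gaps. Amplifying gaps by products and by random dispersers goes back to Berman and Schnitger [1] and Zuckerman [14]. On the algorithmic side, we use Halldórsson's partition into groups of logarithmic size [10], ascending prices in the manner of Demange, Gale, and Sotomayor [7], and a discounting argument attributed to Nisan, see [5].

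### 1.4. Our Results

The tight lower bounds rest on the following assumption.

HYPOTHESIS W: There is no constant $c$ such that, for every fixed $q$, some bounded-error randomized algorithm decides in time $O(N^c)$ whether an $N$-vertex graph has a clique of size $q$.

The algorithm and the hidden constant may depend on $q$. This is FPT $\ne$ W[1] for randomized algorithms, non-uniformly in the parameter. By the standard reduction to CLIQUE [6], it holds if randomized algorithms need exponential time for 3-SATISFIABILITY.

Section 2 treats ratios in terms of $n$, and Section 3 treats ratios in terms of $m$. In the table, $\varepsilon>0$ and $C>0$ are arbitrary constants.

| | In terms of $n$ | In terms of $m$ |
|---|---|---|
| Achieved in [2] | $n$ | none |
| Excluded in [2] if P $\ne$ NP | $n^{1/2-\varepsilon}$ | $m^{1-\varepsilon}$ |
| Excluded here if P $\ne$ NP | $n^{1-\varepsilon}$ | $m^{C}$ |
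| Excluded here under Hypothesis W | $o(n/\log n)$ | $2^{o(m)}$ |
| Achieved here | $\varepsilon n/\log n$, for large $n$ | $\max\{4m,2^{\varepsilon m}\}$ |

The ratio $o(n/\log n)$ remains impossible under Hypothesis W even if the algorithm may reject $n^{1-\eta}$ clients, for any fixed $\eta>0$.

## 2. THE NUMBER OF CLIENTS: COMPLEXITY AND APPROXIMATION

We prove the lower bounds first and then give a matching algorithm. The section ends with remarks on the assumptions.

### 2.1. Complexity

Let $Z(\tau)=\{a:\tau_a\le0\}$. Client $k$ *avoids* a set $Z\subseteq T$ if $T_k\cap Z=\emptyset$.

LEMMA 1: In a binary instance, a poor client is rejected if and only if she avoids $Z(\tau)$, and $\Pi(\tau)$ is at most the number of rich clients avoiding $Z(\tau)$. Conversely, if no poor client avoids $Z$, there are feasible tariffs whose revenue is the number of rich clients avoiding $Z$.

PROOF: A served client uses a cheapest arc of $T_k$ and pays at most $u_k$. This gives the first statement. For the second, use tariff 0 on $Z$ and tariff 1 elsewhere. □

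THEOREM 1: Unless P = NP, the all-service RTP has no polynomial time approximation with ratio $n^{1-\varepsilon}$ or $m^C$, for any constants $\varepsilon,C>0$. This holds for binary instances.

PROOF: Zuckerman [15] proved that, for every $\delta>0$, approximating INDEPENDENT SET in $N$-vertex graphs within $N^{1-\delta}$ is NP-hard.

Given such a graph and a fixed integer $h\ge1$, create two arcs $a_x,b_x$ for each vertex $x$, and a poor client connected to exactly these two arcs. Let
$$A_x=\{a_x\}\cup\{b_y: y\text{ is adjacent to }x\}.$$
For every $h$-tuple $(x_1,\dots,x_h)$ of vertices, create a rich client connected to $A_{x_1}\cup\dots\cup A_{x_h}$. Thus $m=2N$ and $n=N+N^h$.

For feasible $\tau$, let $I=\{x:A_x\cap Z(\tau)=\emptyset\}$. If $x,y\in I$ were adjacent, neither $a_x$ nor $b_x$ would lie in $Z(\tau)$, and a poor client would be rejected. Hence $I$ is independent, and $\Pi(\tau)\le|I|^h$. Conversely, for an independent set $I$, the set $Z=\{b_x:x\in I\}\cup\{a_x:x\notin I\}$ gives feasible tariffs of revenue $|I|^h$.

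An $\alpha$-approximation therefore yields an $\alpha^{1/h}$-approximation for INDEPENDENT SET. Take $h=1$ for the first claim and $h=\lceil2C\rceil$ for the second. □

We now turn to the main lower bound.

THEOREM 2: Assume Hypothesis W. Let $\alpha(n)=o(n/\log n)$ and let $\eta>0$ be fixed. No polynomial time algorithm finds, for every binary instance, tariffs that reject at most $n^{1-\eta}$ clients and earn at least $\Pi^*/\alpha(n)$. In particular, the all-service RTP has no polynomial time $o(n/\log n)$-approximation.

We use the following theorem of Lin [12]. There are computable functions $f,g$ and an algorithm that maps $(G_0,q_0)$, in time $f(q_0)|G_0|^{O(1)}$, to a graph $G$ and the integer $q=g(q_0)$ such that
$$\omega(G_0)\ge q_0\ \Rightarrow\ \omega(G)\ge q,\qquad\quad \omega(G_0)<q_0\ \Rightarrow\ \omega(G)<q/2 .$$
Replacing each vertex of $G$ by a clique of size 10, we may assume $q\ge10$. To refute Hypothesis W, it thus suffices to distinguish $\omega(G)\ge q$ from $\omega(G)<q/2$, for each fixed $q\ge10$, in randomized polynomial time with an exponent independent of $q$.

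The plan is as follows. If $\omega(G)\ge q$, a constant number of free arcs will serve all poor clients. If $\omega(G)<q/2$, logarithmically many will be needed. Each free arc attracts a constant fraction of the rich clients, so the revenue is linear in the first case and logarithmic in the second.

Decreasing $\eta$ if necessary, let $1/\eta$ be an integer. Let $N$ be the number of vertices of $G$. Throughout, $q$ and $\eta$ are fixed and $N$ is sufficiently large; *almost surely* means with probability $1-o(1)$ as $N\to\infty$. Let $r$ be the least power of two with $r^q\ge N^{10}$, and put
$$M=r^q\le2^qN^{10},\qquad t=\left\lfloor\frac{\eta\log N}{15\log q}\right\rfloor .$$

Define a random graph $H$ on $V=[q]\times V(G)\times[M]$. The *color* of a vertex $(j,x,\mu)$ is $j$. Whenever $j\ne j'$ and $xx'$ is an edge of $G$, join $(j,x,\mu)$ and $(j',x',\mu')$ with probability $r^{-2}$, independently for all such pairs. There are no other edges. Every clique of $H$ has distinct colors and projects to a clique of the same size in $G$. Also,
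$$|V|=qNM\le q\,r^{1.1q}\qquad\text{and}\qquad |V|=O(N^{11}).$$

LEMMA 2: (a) If $\omega(G)\ge q$, then $H$ almost surely has a clique of size $q$.

(b) Almost surely, every non-empty $W\subseteq V$ with $|W|\le3t$ spans fewer than $0.6\,q|W|$ edges.

PROOF: (a) Fix a clique $x_1,\dots,x_q$ of $G$. Let $X$ count the tuples $(\mu_1,\dots,\mu_q)\in[M]^q$ for which the vertices $(j,x_j,\mu_j)$, $j\in[q]$, form a clique of $H$.

Among ordered pairs of tuples, a fraction of at most $\binom qiM^{-i}$ agree in exactly $i$ coordinates. Such a pair shares $\binom i2$ potential edges. Its two events are independent if $i\le1$, and in general their joint probability is $r^{i(i-1)}$ times the product of their probabilities. Since $i(q-i+1)\ge q$ for $1\le i\le q$, Chebyshev's inequality gives
$$\Pr[X=0]\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{i=2}^q\binom qi r^{-i(q-i+1)}\le2^qr^{-q}=o(1).$$

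(b) Let $1\le w\le3t$. Then $w<r$, because $r\ge N^{10/q}$. The probability that some $w$ vertices span at least $0.6qw$ edges is at most
$$|V|^w\left(\frac{w^2}{r^2}\right)^{\lceil0.6qw\rceil}\le\left(q\,w^{1.2q}\,r^{-0.1q}\right)^w\le\left(\frac{q(3t)^{1.2q}}{N}\right)^w .$$
As $t=O(\log N)$, the sum over $w$ is $o(1)$. □

The *type* of a triangle of $H$ is its set of three colors. Let $z\in W\subseteq V$, and let $\theta$ be a set of three colors that includes the color of $z$. We say that $\theta$ is *missing at $z$ in $W$* if no triangle of type $\theta$ in $H[W]$ contains $z$. The vertex $z$ is *exposed in $W$* if some such $\theta$ is missing at it.

LEMMA 3: Suppose that $\omega(G)<q/2$ and that $H$ has the property in Lemma 2(b). Then every $W\subseteq V$ with $|W|\le3t$ has at least $|W|/7$ exposed vertices.

PROOF: Let $z\in W$ be a vertex that is not exposed. It has a neighbor in $W$ of each of the other $q-1$ colors. Suppose that this neighbor is unique for exactly $i$ colors.

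Any two of these $i$ unique neighbors are adjacent, since the triangle through $z$ with their colors must consist of them and $z$. Together with $z$ they form a clique, so $i+1<q/2$. The degree of $z$ in $H[W]$ is therefore at least
$$2(q-1)-i>1.5q-1\ge1.4q .$$
The degrees in $H[W]$ sum to at most $1.2q|W|$. Hence at most $6|W|/7$ vertices are not exposed. □

By Lemma 3, repeatedly deleting the exposed vertices shrinks a small set geometrically. The entire deletion process can then be described with a constant number of bits per vertex on average. Each poor client will be a random guess of such a description.

A *test* assigns to every $z\in V$ a level $\lambda(z)\in[3t]$ and a set $\theta(z)$ of three colors that includes the color of $z$. A triangle $\Delta$ *hits* the test if some $z\in\Delta$ satisfies
$$\lambda(z)=\min_{y\in\Delta}\lambda(y)\qquad\text{and}\qquad\theta(z)=\text{the type of }\Delta .$$

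In a *random test*, all values $\lambda(z)$ and $\theta(z)$ are independent. Level $\ell<3t$ has probability $2^{-\ell}$, and level $3t$ receives the remaining probability. Each of the $\binom{q-1}2\le q^2/2$ possible sets $\theta(z)$ has probability at least $q^{-2}$. Such a distribution can be sampled with fair coins.

LEMMA 4: (a) If $K$ is a clique of size $q$ in $H$, then every test is hit by a triangle of $K$.

(b) Under the assumptions of Lemma 3, let $Z$ be a set of at most $t$ triangles of $H$. With probability at least $N^{-\eta}$, no member of $Z$ hits a random test.

PROOF: (a) Take $z\in K$ of minimum level. As $K$ has one vertex of each color, it contains a triangle of type $\theta(z)$ through $z$. This triangle hits the test.

(b) Let $W_1$ be the set of vertices of the triangles in $Z$. Obtain $W_{\ell+1}$ from $W_\ell$ by deleting all vertices exposed in $W_\ell$. Lemma 3 gives $|W_{\ell+1}|\le\frac67|W_\ell|$. Hence $W_{3t+1}=\emptyset$ and $\sum_\ell|W_\ell|\le7|W_1|\le21t$.

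For each $z\in W_\ell\setminus W_{\ell+1}$, prescribe $\lambda(z)=\ell$, and prescribe for $\theta(z)$ one type that is missing at $z$ in $W_\ell$. The prescribed levels sum to $\sum_\ell|W_\ell|$. A random test therefore obeys all prescriptions with probability at least
$$2^{-21t}q^{-6t}\ge q^{-15t}\ge N^{-\eta}.$$

Consider such a test, a triangle $\Delta\in Z$, and any vertex $z\in\Delta$ whose level $\ell$ is minimum in $\Delta$. Then $\Delta\subseteq W_\ell$, so the type of $\Delta$ is not missing at $z$ in $W_\ell$. It differs from $\theta(z)$, and $\Delta$ does not hit the test. □

PROOF OF THEOREM 2: Let $\gamma$ be the largest integral power of two with $\gamma\le q^{-90/\eta}$. This constant does not depend on $N$. Since $t\ge\eta\log N/(30\log q)$ for large $N$, we have
$$\gamma^t\le N^{-3}.\tag{1}$$

Sample $H$. Create one tariff arc for each triangle of $H$, and one further arc $a_0$ to which every client is connected. Then create the following clients independently.

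- There are $N^2$ poor clients. Each draws a random test and is connected to the triangles that hit it.
- There are $N^2$ rich clients. Each is connected to each triangle independently with probability $1-\gamma$.

This binary instance has $n=2N^2$ clients and $m=O(N^{33})$ arcs, so $m\le N^{34}$ for large $N$. It is built in polynomial time with an exponent independent of $q$.

*Suppose that $\omega(G)\ge q$.* Almost surely $H$ has a clique of size $q$. Let $Z$ be the set of triangles of one such clique, chosen before the clients are drawn. By Lemma 4(a), no poor client avoids $Z$. Each rich client avoids $Z$ independently with the constant probability $\beta=\gamma^{\binom q3}$. By Lemma 1 and Chebyshev's inequality, almost surely
$$\Pi^*\ge\beta N^2/2=\beta n/4.\tag{2}$$

*Suppose that $\omega(G)<q/2$.* Condition on a graph $H$ with the property in Lemma 2(b). We claim that both of the following hold almost surely.

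1. Every set of at most $t$ triangles is avoided by more than $n^{1-\eta}$ poor clients.
2. Every set of $t$ triangles is avoided by fewer than $35t$ rich clients.

For the first statement, fix such a set. By Lemma 4(b), the number of poor clients avoiding it is binomial with mean at least $N^{2-\eta}\ge N$. By Chernoff's bound, it is below $N^{2-\eta}/2$ with probability at most $e^{-N/8}$. There are at most $m^t=2^{O(\log^2N)}$ sets, and $N^{2-\eta}/2>n^{1-\eta}$ for large $N$.

By (1) and a union bound, the second statement fails with probability at most
$$m^t\,(N^2)^{35t}\,(\gamma^t)^{35t}\le N^{34t+70t-105t}=o(1).$$

Now let $\tau$ reject at most $n^{1-\eta}$ clients. If $a_0\in Z(\tau)$, then $\Pi(\tau)\le0$. Otherwise $Z(\tau)$ consists of triangles, and by the first statement it contains more than $t$ of them. The second statement and Lemma 1 then bound the revenue. In both cases,
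$$\Pi(\tau)<35t<\log n.\tag{3}$$

Finally, run the supposed algorithm on the instance and accept if it earns more than $\log n$. If $\omega(G)\ge q$, then by (2) it almost surely earns at least $\beta n/(4\alpha(n))$, which exceeds $\log n$ for large $N$. If $\omega(G)<q/2$, then by (3) we almost surely do not accept. For fixed $q$, the finitely many small graphs are handled by enumeration. The exponent of the running time does not depend on $q$, contradicting Hypothesis W. □

### 2.2. The Quality of Pricing for Small Groups

The algorithm of [2] concentrates on the revenue from a single client. We concentrate on a group of $s$ clients. Enumerating their arcs would take time $m^s$, which is too much when $s$ is logarithmic. We enumerate their approximate payments instead, and recover suitable tariffs with the following lemma.

LEMMA 5: Given rational targets $P_1,\dots,P_n\ge0$, one can compute in polynomial time tariffs $\hat\tau\ge0$ with the following property. If some feasible $\tau^*\ge0$ satisfies $p_k(\tau^*)\ge P_k$ for all $k$, then $\hat\tau$ is feasible and $p_k(\hat\tau)\ge P_k/4$ for all $k$.

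PROOF: Define
$$\bar\sigma_k(\tau)=\max_{a\in T_k}\bigl(v_{ka}-\max\{\tau_a,P_k\}\bigr).$$
Start with $\tau=0$. As long as some client $k$ satisfies
$$\sigma_k(\tau)>\bar\sigma_k(\tau)+P_k/4,\tag{4}$$
choose an arc $a$ attaining $\sigma_k(\tau)$ and raise $\tau_a$ by $P_k/4$. When no such client remains, return $\hat\tau=\tau/2$.

Before each step we have $\tau_a<P_k$, since otherwise $\bar\sigma_k(\tau)\ge\sigma_k(\tau)$. Thus each pair $(k,a)$ is used at most four times, and there are at most $4nm$ steps.

Suppose that $\tau^*$ exists. We show by induction that $\tau\le\tau^*$. Consider a step with the pair $(k,a)$. Under $\tau^*$, client $k$ uses an arc $b$ with $\tau^*_b\ge\max\{\tau_b,P_k\}$, so $\sigma_k(\tau^*)\le\bar\sigma_k(\tau)$. With (4) we obtain
$$\tau_a^*\ge v_{ka}-\sigma_k(\tau^*)\ge v_{ka}-\bar\sigma_k(\tau)>v_{ka}-\sigma_k(\tau)+P_k/4=\tau_a+P_k/4 .$$
This completes the induction. In particular $\hat\tau\le\tau^*$, so $\hat\tau$ is feasible.

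Let $\tau$ be the final vector. Let client $k$ use arc $a$ under $\hat\tau$, let $b$ attain $\bar\sigma_k(\tau)$, and put $\pi=\max\{\tau_b,P_k\}$. Since (4) fails,
$$v_{ka}-\frac{\tau_a}2\ \ge\ v_{kb}-\frac{\tau_b}2\ \ge\ \bar\sigma_k(\tau)+\frac\pi2\ \ge\ \sigma_k(\tau)+\frac{P_k}4\ \ge\ v_{ka}-\tau_a+\frac{P_k}4 .$$
Hence $p_k(\hat\tau)=\tau_a/2\ge P_k/4$. □

THEOREM 3: For every $s\in[n]$, the all-service RTP has an $8\lceil n/s\rceil$-approximation with running time $2^{5s}L^{O(1)}$.

PROOF: Let $\tau^*$ be optimal, non-negative and integral. The zero vector handles the case $\Pi^*=0$, so assume $\Pi^*>0$. Partition the clients into $\lceil n/s\rceil$ groups of size at most $s$. Under $\tau^*$, some group $S$ contributes an integer revenue $R\ge\Pi^*/\lceil n/s\rceil$.

Let $w$ be the power of two with $w\le R<2w$. For $k\in S$ put
$$y_k=\left\lfloor\frac{2s\,d_k\,p_k(\tau^*)}{w}\right\rfloor,\qquad P_k=\frac{y_kw}{2s\,d_k},$$
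and put $P_k=0$ for all other clients. Then $P_k\le p_k(\tau^*)$ for all $k$, and
$$\sum_kd_kP_k\ge R-s\cdot\frac w{2s}\ge\frac R2 .$$
For these targets, Lemma 5 returns feasible tariffs of revenue at least $R/8$.

The algorithm tries every group $S$, every power of two $w$ between 1 and $v_{\max}\sum_kd_k$, and every non-negative integral vector $(y_k)_{k\in S}$ with sum at most $4s$. This includes the choice above. It returns the best feasible tariffs found. There are polynomially many choices of $S$ and $w$, and at most $\binom{5s}s\le2^{5s}$ vectors $y$. □

COROLLARY 1: For every fixed $\varepsilon>0$, the all-service RTP has a polynomial time algorithm whose ratio is at most $\varepsilon n/\log n$ for all sufficiently large $n$.

PROOF: Take $s=\lceil16\varepsilon^{-1}\log n\rceil$. For large $n$ we have $s\le n$, and then $8\lceil n/s\rceil\le16n/s$. □

### 2.3. Discussion

Theorem 2 is unlikely to be provable as an NP-hardness result. Theorem 3 achieves the ratio $n/\log^2n$ in quasi-polynomial time, so NP-hardness of that ratio would give quasi-polynomial algorithms for all of NP. We leave open whether the reduction can be derandomized.

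Zero valuations are not essential for the threshold. Give the poor clients valuation 1 and the rich clients valuation $n$, and redefine $Z(\tau)$ as $\{a:\tau_a\le1\}$. The two revenue bounds (2) and (3) become $\beta n^2/4$ and $n\log n+n$, so the gap keeps its order.

Missing connections, on the other hand, are essential. Suppose that $T_k=T$ for all $k$, and let $D=\sum_kd_k$. Let $\mu\ge0$ be the smallest tariff of an optimal solution, attained on arc $a$. The uniform tariff $\mu$ is feasible and earns $\mu D$. Subtracting $\mu$ from all optimal tariffs earns $\Pi^*-\mu D$ and makes $a$ free. Once $a$ is free, everybody is served, and what remains is an unconstrained instance with $a$ as the alternative route. Uniform pricing approximates that instance within $1+\ln D$ [2, Theorem 3]. Trying every $a$, as well as the best feasible uniform tariff, gives a $(2+\ln D)$-approximation for such instances.

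## 3. THE NUMBER OF TARIFF ARCS

Without the service constraint, uniform pricing is an $m$-approximation [2]. Theorem 1 already excludes every polynomial in $m$ for the all-service problem. We now show that the right order is exponential.

THEOREM 4: Under Hypothesis W, the all-service RTP has no polynomial time $2^{o(m)}$-approximation, even for binary instances.

PROOF: Fix $q\ge2$, and let $G$ be a graph with $N$ vertices, where $N$ is large. Let $B$ be the least even integer with $B\ge\log N$.

Assign to each vertex a codeword in $[16]^B$ such that any two codewords agree in fewer than $B/2$ positions. A greedy choice finds such codewords in polynomial time. Indeed, each chosen word excludes at most $2^B16^{B/2}=8^B$ of the $16^B$ words, and $2^B\ge N$.

The tariff arcs are the triples $(j,i,z)\in[q]\times[B]\times[16]$, so $m=16qB$. A positive tariff on $(j,i,z)$ is meant to say that the $j$th vertex of a clique has symbol $z$ in position $i$. Put $h=\lfloor B/q\rfloor$ and create three kinds of clients.

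1. For all $j$, $i$ and $z\ne z'$, a poor client is connected to $(j,i,z)$ and $(j,i,z')$.
2. Let $j\ne j'$, let $I\subseteq[B]$ have size $B/2$, and let $y,y'\in[16]^I$. Unless $y$ and $y'$ are the restrictions to $I$ of the codewords of two adjacent vertices, a poor client is connected to the arcs $(j,i,y_i)$ and $(j',i,y'_i)$ for $i\in I$.
3. For every $J\subseteq[B]$ of size $h$ and every map $y:[q]\times J\to[16]$, a rich client is connected to the arcs $(j,i,y(j,i))$ for $(j,i)\in[q]\times J$.

Since $qh\le B$, there are $O(q^2\,2^B16^B)=O(q^2N^5)$ clients. The construction takes polynomial time with an exponent independent of $q$.

Suppose that $G$ has a clique of size $q$ with codewords $w_1,\dots,w_q$. Let $Z$ contain all arcs except those of the form $(j,i,w_j(i))$. No poor client avoids $Z$, and for each $J$ exactly one rich client does. Hence $\Pi^*\ge\binom Bh$.

Now suppose that $G$ has no clique of size $q$, and let $\tau$ be feasible. By the clients of the first kind, for each pair $(j,i)$ at most one arc $(j,i,z)$ has a positive tariff. Call position $i$ *full* if such an arc exists for every $j$.

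Assume that some set $I$ of $B/2$ positions is full. The arcs with positive tariffs then define words $y_1,\dots,y_q\in[16]^I$. By the clients of the second kind, any two of these words are restrictions of codewords of adjacent vertices. A restriction to $I$ determines its vertex uniquely, so we obtain a clique of size $q$, a contradiction.

Thus fewer than $B/2$ positions are full. A rich client can avoid $Z(\tau)$ only if all positions of her set $J$ are full, and at most one rich client does so for each $J$. By Lemma 1,
$$\Pi^*\le\binom{B/2}h\le2^{-h}\binom Bh .$$

The two cases differ by a factor of at least $2^h$, where $h=\lfloor m/(16q^2)\rfloor$. For fixed $q$ and large $N$, a $2^{o(m)}$-approximation distinguishes them. This contradicts Hypothesis W. □

The exponential lower bound is matched by an algorithm.

THEOREM 5: The all-service RTP has a $4m$-approximation with running time $2^mL^{O(1)}$. For every fixed $\varepsilon>0$, it has a polynomial time approximation with ratio $\max\{4m,2^{\varepsilon m}\}$.

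PROOF: Let $\tau^*$ be optimal, non-negative and integral, and assume $\Pi^*>0$. Some arc $b$ earns at least $\Pi^*/m$, and $1\le\tau_b^*\le v_{\max}$. Choose $\pi\in\{\frac12,1,2,4,\dots\}$ with $\tau_b^*/4<\pi\le\tau_b^*/2$, and let $Z=\{a:\tau_a^*<\pi\}$. Note that $b\notin Z$.

Set tariff 0 on $Z$ and tariff $\pi$ elsewhere. These tariffs are at most $\tau^*$, so they are feasible. If client $k$ uses $b$ under $\tau^*$, then every $a\in Z\cap T_k$ satisfies
$$v_{ka}\le v_{kb}-\tau_b^*+\tau_a^*<v_{kb}-\pi .$$
Under the new tariffs she therefore prefers $b$ to every free arc, and she pays $\pi$. The revenue is at least $\Pi^*/(4m)$. Trying all sets $Z$ and all candidates $\pi\le v_{\max}$, and keeping the best feasible result, proves the first claim.

For the second claim, if $8n\le2^{\varepsilon m}$, apply Theorem 3 with $s=1$. Otherwise $2^m<(8n)^{1/\varepsilon}$, and the algorithm just described runs in polynomial time. □
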